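# Near-Linear Speedup from Edge Connectivity in Learning Trust Over Directed Graphs, with Weak Observations or Signed Messages

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how quickly the legitimate agents of a directed network of $N$ agents can identify all malicious agents, when the links supply independent observations of trust with bias $\varepsilon$. We assume that the legitimate subgraph is $\lambda$-edge-connected and that each malicious agent has at least $\lambda$ legitimate observers. The malicious agents may form a majority and know the entire past. We show that
$$O\!\left(\frac{\log^3N+\log(1/\delta)}{\lambda\varepsilon^2}\right)$$
rounds suffice with probability $1-\delta$ in two settings: i) without cryptography, if $\varepsilon\le N^{-4}$ and message length is unrestricted, and ii) with signatures, for every $\varepsilon$ and with messages of polynomial length, at the cost of $O(D\log N)$ further rounds, if $\lambda$ and a diameter bound $D$ are known. Local computation is unrestricted in both. For $\lambda\le N/2$, the displayed term is optimal up to a factor $O(\log^2N)$. For $\log N\le\lambda\le N^{1/3}$ we prove that setting i) requires $\Omega(\log^2N/(\lambda\varepsilon^2))$ rounds, which leaves one logarithmic factor.

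## 1 Introduction

Physical signals can give an agent noisy evidence about whether a neighbor is legitimate [2]. Such observations of trust make consensus and distributed optimization possible even when most agents are malicious [3, 4]. The guarantees depend on the time after which nobody is misclassified, so shortening this time is a basic problem in the area [5].

For directed graphs, Akgün, Dayı, Gil and Nedić [1] showed that every legitimate agent can learn the status of every other agent. Their bound on the learning time is $O(\varepsilon^{-2}\log(N/(\varepsilon\delta)))$ plus a propagation delay. Each agent judges its in-neighbors from its own observations alone. It therefore waits on the order of $\varepsilon^{-2}$ rounds, however many others are observing the same agents. ***We ask how much of this wait can be removed by pooling observations over an arbitrary directed graph.***

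If every cut carries $\lambda$ observed links, one may hope to learn $\lambda$ times faster. The difficulty is circular. Another agent's evidence is useful only if that agent is legitimate, and after far fewer than $\varepsilon^{-2}$ rounds no single link identifies a legitimate agent.

Earlier work on pooling uses additional structure or studies a different limit. Crowd Vetting [6] takes votes among common neighbors in undirected graphs. Corruption detection [7, 8] uses a central auditor, expansion and a truthful majority. Mallick and Chebolu [9] find the optimal error exponent for a related testing problem with authenticated messages, by comparing candidate fault sets in pairs. In our problem, one such comparison followed by a union bound over the $2^N$ candidates gives $O(N/(\lambda\varepsilon^2))$ rounds. Since $\lambda<N$, this is no speedup at constant confidence.

We instead alternate between communicating and observing. Each phase fixes a set of claims and tests them on observations that did not exist when the claims were made. A phase need not identify any particular agent, but it roughly halves the description length of the true legitimate set. This rests on a counting principle: few well-connected candidate sets can disagree on only a few links. It plays the role of the Karger–Stein bound on the number of small cuts [10], which fails in directed graphs.

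Our contributions, under Assumptions 1 and 2 below and with unrestricted local computation, are as follows.

i) Without cryptography, and without knowing the graph or $\lambda$, the agents learn in $O((\log^3N+\log(1/\delta))/(\lambda\varepsilon^2))$ rounds, provided $\varepsilon\le N^{-4}$ and message length is unrestricted (Theorem 2).

ii) With signatures and known $\lambda$ and $D$, the same bound plus $O(D\log N)$ holds for all $\varepsilon$, with polynomial messages (Theorem 3).

iii) For $\lambda\le N/2$ and $\varepsilon\le1/4$, the factor $\lambda$ cannot be improved (Theorem 4).

iv) Without signatures, the natural guess $\log N/(\lambda\varepsilon^2)$ for the learning time is false. For $\lambda\le N^{1/3}$ and small $\varepsilon$, an extra factor of order $\min\{\lambda,\log N\}$ is necessary (Theorem 5).

Several tools are borrowed: full-information relaying [12], linear multiplicative updates [13], the halving argument [14], greedy submodular covering [15], simulation of a covering network [16], and pairwise selection [9, 17]. Identifying a cut by a few terminals appears, for undirected graphs, in [11].

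## 2 Problem Formulation

The agents form a directed graph $G=(V,E)$ without self-loops, where $V=\{1,\dots,N\}$ and $N\ge4$. A link $(v,u)$ lets $v$ send to $u$ and lets $u$ observe $v$. Each agent $u$ knows $N$, its own name and its in-neighborhood $\mathcal N_u^{\rm in}$. A fixed, unknown set $\mathcal L$ of agents is legitimate, and $\mathcal M=V\setminus\mathcal L$ is malicious. Rounds are synchronous, and a legitimate agent's message in round $t$ depends on what it knew after round $t-1$.

**Definition 1 (Observation of trust).** In round $t$, each $u\in\mathcal L$ obtains a value $\alpha_{uv}(t)\in[0,1]$ for every $v\in\mathcal N_u^{\rm in}$.

**Definition 2 (Learning time).** Each $i\in\mathcal L$ holds opinions $o_{iq}(t)\in\{0,1\}$ for $q\in V$. The learning time $T_{\max}$ is the first time from which $o_{iq}(t)=\mathbf 1_{\mathcal L}(q)$ holds forever, for all $i\in\mathcal L$ and $q\in V$.

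**Assumption 1 (Connectivity).** For an integer $1\le\lambda<N$:

1. Every nonempty $B\subsetneq\mathcal L$ has at least $\lambda$ links to $\mathcal L\setminus B$.
2. Every malicious agent has at least $\lambda$ legitimate out-neighbors.

**Assumption 2 (Observations).** For a known $\varepsilon\in(0,1/2]$:

1. $\mathbb E[\alpha_{uv}(t)]\ge1/2+\varepsilon$ if $v\in\mathcal L$, and $\mathbb E[\alpha_{uv}(t)]\le1/2-\varepsilon$ if $v\in\mathcal M$.
2. The observations of a round are independent of each other and of everything that happened in earlier rounds.

For $\lambda=1$, Assumption 1 is the connectivity assumption of [1]. Independence across links is not assumed in [1], but is assumed in [6].

The malicious agents collude and send arbitrary messages. They know $G$, $\mathcal L$, and all states and observations up to and including the current round. They do not know future observations.

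In the model *with signatures*, agents can also sign messages. Anyone can verify and forward a signed message, and the signatures of legitimate agents cannot be forged.

**Problem 1.** Given $\delta\in(0,1/8]$, find the smallest $T$ for which some protocol guarantees $\Pr(T_{\max}>T)\le\delta$ for every network and every attack consistent with Assumptions 1 and 2.

## 3 Learning Protocol

We describe the computation of a fixed agent $i\in\mathcal L$. All legitimate agents perform it in parallel. Each outputs a set and takes its indicator as its opinion vector. Logarithms are natural unless a base is shown. Put
$$J=\lceil\log_2N\rceil,\qquad \Lambda=150J\log N,\qquad g=\log\frac{N(J+1)}{\delta}.$$

Call a digraph on $V$ *$\lambda$-rooted* if at least $\lambda$ links leave every nonempty $B\subseteq V\setminus\{i\}$. Given a set $L\ni i$ and in-neighborhoods for its members, let $G^L$ be the digraph on all of $V$ with links $(v,u)$ for $u\in L$ and $v\in\mathcal N_u^{\rm in}$.

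The true graph $G^{\mathcal L}$ is $\lambda$-rooted. This follows from Assumption 1.1 when $B$ meets $\mathcal L$, and from Assumption 1.2 otherwise.

### 3.1 Protocol without signatures

**Records.** The record $\xi_u(0)$ of agent $u$ consists of its name and in-neighborhood. The record $\xi_u(t)$ consists of $\xi_u(t-1)$ and all observations and messages that $u$ receives in round $t$. In round $t$, a legitimate agent sends $\xi_u(t-1)$.

A set $L\ni i$ is *plausible at time $t$* if there is a run of $t$ rounds in which the members of $L$ follow this rule, $G^L$ is $\lambda$-rooted, and $i$ ends with its actual record. The run may use any graph, any observation values in $[0,1]$, and any messages from outside $L$. The set $\mathcal L$ is always plausible, and a set that becomes implausible stays so.

Every member of a plausible $L$ has a path to $i$ inside $L$. Unpacking the nested records along shortest such paths shows that $L$ and $\xi_i(t)$ determine the record of every $u\in L$ at every time $s\le t-N$. Denote this record by $X_u^L(s)$, and put $X_u^L(s)=\bot$ for $u\notin L$. In particular, $G^L$ is determined once $t\ge N$. For plausible sets $L,L'$, a link $(v,u)$ of $G^L$, and $1\le s\le t-N$, we have
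$$X_u^L(s)=X_u^{L'}(s)\ \text{ and }\ \mathbf 1_L(v)=\mathbf 1_{L'}(v)\quad\Longrightarrow\quad X_v^L(s-1)=X_v^{L'}(s-1).\tag{1}$$

**Forecasts.** A *forecast of time $s$* assigns a number $p(\xi,v)\in[0,1]$ to each record $\xi$ of time $s$ and each in-neighbor $v$ listed in $\xi$. Its errors on $L$ are
$$\mathrm{err}^L_p(v,u)=\big|\mathbf 1_L(v)-p(X_u^L(s),v)\big|,\qquad \mathrm{err}_p(L)=\sum_{(v,u)\in G^L}\mathrm{err}^L_p(v,u).$$

**Blocks.** Agent $i$ keeps a positive weight $w(L)$ on each plausible set. Let $\eta=\min\{\varepsilon,N^{-4}\}$. A block that starts at time $t$ lasts $2N$ rounds and has three steps.

1. For each record $\xi$ of an agent $u$ at time $t-N$, let the *group* $\Gamma(\xi)$ consist of the sets $L$ plausible at time $t$ with $X^L_u(t-N)=\xi$. Let $p(\xi,v)$ be the fraction of the weight of $\Gamma(\xi)$ on sets containing $v$, or zero if the group is empty.

2. At time $t+2N$, each set in $\Gamma(\xi)$ that is still plausible reports, through $X_u^L(t+N)$, the vector
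$$\Big(\sum_{\sigma=t+1}^{t+N}(\alpha_{uv}(\sigma)-\tfrac12)\Big)_{v\in\mathcal N_u^{\rm in}}.$$
Let $\bar y(\xi)$ be a vector reported by the largest number of sets, ignoring weights. Take zero if none reports.

3. For each $L$ that was plausible at time $t$, write $\xi_u=X_u^L(t-N)$ and update
$$w(L)\leftarrow w(L)\Big(1+\eta\sum_{(v,u)\in G^L}\big(\mathbf 1_L(v)-p(\xi_u,v)\big)\,\bar y_v(\xi_u)\Big).\tag{2}$$
Then discard the sets that are no longer plausible.

Thus sets that agree on the record of $u$ bet against each other on its next observations. The sum in (2) has absolute value at most $N^3/2$, so each factor lies in $[1/2,3/2]$.

**Phases.** A phase runs a number of consecutive blocks and then waits $(J+2)N$ rounds. Its forecast $\bar p$ is the average of the forecasts of its blocks. Since a record contains all earlier records of the same agent, we regard $\bar p$ as a forecast of the time at which the last block ends.

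**Protocol 1.** Wait $N$ rounds and give each plausible set weight $2^{-N}$. Run $J$ phases of $\lceil 8(\Lambda+1)/(\lambda\eta\varepsilon N)\rceil$ blocks each. After each of them, reset the weights of the plausible sets to
$$w(L)=e^{-(\Lambda+1)r(L)},\qquad r(L)=\lfloor\mathrm{err}_{\bar p}(L)/\lambda\rfloor+1.\tag{3}$$
Run a last phase of $\lceil16(\Lambda+g+4)/(\lambda\eta\varepsilon N)\rceil$ blocks. Output a plausible set that minimizes $\mathrm{err}_{\bar p}$, or any set if none is plausible.

### 3.2 Protocol with signatures

Let $D\ge1$ bound the diameter of the legitimate subgraph. To *publish* a report, an agent signs it together with the phase number, and the network floods it for $D$ rounds. Each agent keeps and forwards only the first well-formed report per signer and phase. All reports of legitimate agents therefore arrive intact. Missing lists are read as empty and missing numbers as zero.

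**Protocol 2.** The agents first publish their in-neighborhoods. Using these lists, agent $i$ lets $\mathcal S$ be the family of sets $L\ni i$ for which $G^L$ is $\lambda$-rooted. Let $F(L,L')$ be the set of links from $L\triangle L'$ to $L\cap L'$.

In a phase of length $\tau$, the agents observe for $\tau$ rounds and publish the sums $y_{uv}$ of $\alpha_{uv}-1/2$ over those rounds. Agent $i$ puts $R=(\log|\mathcal S|+g)/(2\tau\varepsilon^2)$. It retains $L\in\mathcal S$ if
$$\sum_{(v,u)\in F(L,L')}\big(\mathbf 1_L(v)-\mathbf 1_{L'}(v)\big)y_{uv}>0\quad\text{for all }L'\in\mathcal S\text{ with }|F(L,L')|\ge R,\tag{4}$$
and replaces $\mathcal S$ by the retained sets.

Run $J$ phases of length $\lceil\Lambda/(\lambda\varepsilon^2)\rceil$ and one of length $\lceil(g+1)/(\lambda\varepsilon^2)\rceil$. Output a remaining set, or any set if none remains.

## 4 Analysis

We first show that a phase of Protocol 1 produces a forecast with small error on $\mathcal L$. We then prove a routing lemma and use it to show that few sets can have small error. Together these give the upper bounds. The lower bounds come last.

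### 4.1 Notation

We write $\mathrm{out}(B)$ for the number of links leaving $B$. Functions on vertices or links are extended to sets by summation. We write $H$ for entropy and $H_2$ for the binary entropy function, both in nats.

### 4.2 Learning an accurate forecast

**Lemma 1.** *Suppose that a phase of $n$ blocks starts with total weight at most $1$ and with $w(\mathcal L)=e^{-h}$. Conditionally on the past, with probability at least $1-e^{-g}$,*
$$\mathrm{err}_{\bar p}(\mathcal L)\le\frac{4(h+g+2)}{\eta\varepsilon Nn}.$$

**Proof.** By the definition of $p$, we have $\sum_{L\in\Gamma(\xi)}w(L)(\mathbf 1_L(v)-p(\xi,v))=0$ for all $\xi$ and $v$. So (2) preserves the total weight, whatever the vectors $\bar y$ are. Hence $w(\mathcal L)\le1$ throughout the phase.

Let $S_b$ be the sum in (2) for $L=\mathcal L$ in block $b$, with each $\bar y(\xi_u)$ replaced by the vector that $u$ actually observed. If these two vectors differ for some $u\in\mathcal L$, then at most half of the group of $u$'s true record reports the true vector. The next group of $u$'s true record lies within that part. These groups are nested, contain $\mathcal L$, and have at most $2^N$ members. So the vectors differ in at most $N$ blocks for each $u$.

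Each such occurrence changes the sum by at most $N^2$. The function $\log(1+x)$ is $2$-Lipschitz for $x\ge-1/2$. Therefore
$$\sum_b\log(1+\eta S_b)\le h+2\eta N^4\le h+2.\tag{5}$$

Let $e_b$ be the error on $\mathcal L$ of the forecast of block $b$. That forecast is fixed before the block's observations are drawn. Condition on the past at the start of the block. By Assumption 2, the mean $\mu$ of $S_b$ satisfies $\varepsilon Ne_b\le\mu\le N^3/2$, and its variance is at most $Ne_b/4$. Since $(1+x)^{-1}\le1-x+2x^2$ for $x\ge-1/2$,
$$\mathbb E\frac1{1+\eta S_b}\le1-\eta\mu+2\eta^2\mu^2+\frac{\eta^2Ne_b}{2}\le1-\frac{\eta\mu}4\le e^{-\eta\varepsilon Ne_b/4}.$$
The second step uses $2\eta\mu\le1/4$ and $\eta\le\varepsilon$.

It follows that $\prod_be^{\eta\varepsilon Ne_b/4}(1+\eta S_b)^{-1}$ has expectation at most $1$. By Markov's inequality and (5), with probability at least $1-e^{-g}$ we have $(\eta\varepsilon N/4)\sum_be_b\le g+h+2$. The error is affine in the forecast, so $\mathrm{err}_{\bar p}(\mathcal L)$ is the average of the $e_b$. $\square$

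### 4.3 Routing to few sinks

**Lemma 2.** *Consider a $\lambda$-rooted digraph and a supply $b:V\to[0,\infty)$. There are a set of sinks $Z\ni i$ with $|Z|-1\le10\,b(V)/\lambda$ and a weighted family of simple paths ending in $Z$ such that:*

- *the paths starting at $v$ have total weight $b(v)$, where paths of length zero are allowed;*
- *every link carries total weight at most $1$.*

*In particular, $b(B)\le\mathrm{out}(B)$ whenever $B\cap Z=\emptyset$.*

**Proof.** First give every link capacity $c$, and suppose that $b(V)\le K$ and $K>c\lambda$. For $Z\ni i$, let $U(Z)$ be the supply left unrouted by a maximum flow into $Z$. By the max-flow min-cut theorem,
$$U(Z)=\max_{A\cap Z=\emptyset}d(A),\qquad d(A)=b(A)-c\,\mathrm{out}(A).$$
We claim that if $U=U(Z)>0$, then some vertex $z$ satisfies
$$U(Z\cup\{z\})\le(1-c\lambda/K)\,U.\tag{6}$$

Fix a maximizing set $A$ and a maximum flow $f$. Let $x(v)\ge0$ be the unrouted supply at $v$, so that $x(V)=U$. Define the residual capacities
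$$\rho(u,v)=c\,\mathbf 1\{(u,v)\text{ is a link}\}-f(u,v)+f(v,u)\ge0.$$
Flow conservation gives
$$\rho(Y,V\setminus Y)=x(Y)-d(Y)\qquad\text{for all }Y\subseteq A.\tag{7}$$
Taking $Y=A$ shows that $x(A)=U$ and $\rho(A,V\setminus A)=0$.

The function $d$ is supermodular. For any $A'$ disjoint from $Z$, it follows that $d(A'\cap A)\ge d(A')+d(A)-d(A'\cup A)\ge d(A')$. So for each $z\in A$, the maximum defining $U(Z\cup\{z\})$ is attained at a set $A\setminus C_z$ with $z\in C_z\subseteq A$. By (7), the gain from adding $z$ is
$$\Delta_z=d(A)-d(A\setminus C_z)=x(C_z)+\rho(A\setminus C_z,C_z).$$

Choose a minimal subfamily $C_{z_1},\dots,C_{z_k}$ that covers $A$. Let $Y_j$ consist of the vertices covered by $C_{z_j}$ and by no other member. By minimality, the sets $Y_j$ are nonempty. They are disjoint and avoid $i$, so (7) gives $\rho(Y_j,A\setminus Y_j)\ge c\lambda-b(Y_j)$.

If $u\in Y_j$ and $v\in A\setminus Y_j$, then $v$ lies in some $C_{z_l}$ with $l\ne j$, and $u$ does not. Thus $\rho(u,v)$ is counted in $\Delta_{z_l}$. Summing and using $U\le K$, we obtain
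$$\sum_{j=1}^k\Delta_{z_j}\ge U+\max\{0,kc\lambda-K\}\ge\frac{kc\lambda}{K}\,U.$$
This proves (6).

Starting from $\{i\}$, we can therefore leave at most $K/4$ unrouted by adding at most $\lceil(K/(c\lambda))\log4\rceil\le2.4K/(c\lambda)$ sinks. If instead $K\le c\lambda$, then $d\le0$ on all sets avoiding $i$, and the sink $i$ alone absorbs everything.

Apply this in stages $l=1,2,\dots$ to the supply that remains, with $c=2^{-l}$ and $K=4^{1-l}b(V)$. The process ends once $K\le c\lambda$. The capacities sum to at most $1$, and the number of added sinks is at most $\sum_l9.6\cdot2^{-l}b(V)/\lambda\le10\,b(V)/\lambda$. Decomposing the flows into paths and discarding cycles completes the proof. $\square$

### 4.4 Counting candidate sets

We begin with the signed case, where all candidates use the same published lists.

**Lemma 3.** *Let $\mathcal S$ be a family of candidates of Protocol 2 with $|F(L,L')|\le R$ for all $L,L'\in\mathcal S$, where $R>0$. Then $|\mathcal S|\le e^{\Lambda R/\lambda}$.*

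**Proof.** In both $G^L$ and $G^{L'}$, the links leaving $L\triangle L'$ are exactly $F(L,L')$.

Consider a subfamily whose pairwise Hamming distances are at most $d>0$, and fix a member $L_0$. For each member $L$, apply Lemma 2 to $G^L$ with supply $4R/d$ at each vertex of $L\triangle L_0$. Label $L$ by $(Z,L\cap Z)$. Since $|Z|-1\le40R/\lambda$, there are at most $(2N)^{40R/\lambda}$ labels.

If $L$ and $L'$ have the same label, then $B=L\triangle L'$ avoids $Z$. Lemma 2 gives $(4R/d)\,|B\cap(L\triangle L_0)|\le R$, and the same holds for $L'$. Each vertex of $B$ lies in $L\triangle L_0$ or in $L'\triangle L_0$, so $|B|\le d/2$.

Start with $d=N-1$ and split by labels $J$ times. Every resulting class is a singleton, so $|\mathcal S|\le(2N)^{40JR/\lambda}\le e^{\Lambda R/\lambda}$. $\square$

Without signatures, relays can present exponentially many versions of one agent's record. Naming the sinks is then not enough, and we must also specify their records. The next lemma controls the cost of doing so.

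**Lemma 4.** *Let $Y\in\{0,1\}$ have mean $q$, and let $(\mathcal G_\sigma)$ be a finite filtration. Put $\pi_\sigma(y)=\Pr(Y=y\mid\mathcal G_\sigma)$. Then $\mathbb E\max_\sigma\log(1/\pi_\sigma(Y))\le2H_2(q)$.*

**Proof.** We may assume $0<q<1$. For $0<\theta<1$, let $E_\theta$ be the event that $\pi_\sigma(1)\le\theta$ for some $\sigma$. Stopping at the first such $\sigma$ gives $\Pr(Y=1,E_\theta)\le\theta\Pr(E_\theta)$, and hence $(1-\theta)\Pr(E_\theta)\le1-q$. Therefore
$$\mathbb E\Big[Y\max_\sigma\log\frac1{\pi_\sigma(1)}\Big]=\int_0^1\Pr(Y=1,E_\theta)\frac{d\theta}\theta\le\int_0^q\frac{1-q}{1-\theta}\,d\theta+\int_q^1\frac q\theta\,d\theta=H_2(q).$$
The contribution of $Y=0$ is bounded in the same way. $\square$

**Theorem 1 (Few sets fit a forecast).** *Let $p$ be any forecast of time $s$, and consider the sets plausible at a time $t\ge s+(J+2)N$.*

*(a) Any two distinct sets satisfy $\mathrm{err}_p(L)+\mathrm{err}_p(L')\ge\lambda$.*

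*(b) For every $r\ge1$, at most $e^{\Lambda r}$ sets satisfy $\mathrm{err}_p(L)\le r\lambda$.*

**Proof.** Put $s_k=s+(k+1)N$ for $0\le k\le J$. All these times are at most $t-N$.

*Step 1: two sets disagree across a whole cut.* Let $L\ne L'$, and let $Z\ni i$ satisfy $X_z^L(s_0)=X_z^{L'}(s_0)$ for all $z\in Z$. Grow a set $S$ from $Z$ by adding $v$ whenever $(v,u)$ is a link of $G^L$ with $u\in S$ and $\mathbf 1_L(v)=\mathbf 1_{L'}(v)$.

Each member of $S$ is reached in fewer than $N$ steps, so (1) gives $X_v^L(s)=X_v^{L'}(s)$ for all $v\in S$. In particular, $B=V\setminus S$ contains $L\triangle L'$ and is nonempty. Also, $G^L$ and $G^{L'}$ have the same set $F$ of links from $B$ to $S$, with the same forecasts. The tail of each such link lies in $L\triangle L'$, so its two errors sum to $1$. Thus
$$\mathrm{err}^L_p(F)+\mathrm{err}^{L'}_p(F)=|F|\ge\lambda.\tag{8}$$
Taking $Z=\{i\}$ proves (a).

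*Step 2: a few records determine the set.* Let $\mathcal S$ be the family in (b), which we may assume is nonempty. For each $L\in\mathcal S$, apply Lemma 2 to $G^L$ with supply $b(v)=3\sum_u\mathrm{err}^L_p(v,u)$. Fix a resulting sink set $Z_0=Z_0(L)$. It satisfies $|Z_0|-1\le30r$.

Suppose that distinct $L,L'\in\mathcal S$ have the same $Z_0$ and the same values $X_z(s_0)$ on it. Apply Step 1 with $Z=Z_0$. Since $B$ avoids $Z_0$, Lemma 2 gives $3\,\mathrm{err}^L_p(F)\le|F|$ and $3\,\mathrm{err}^{L'}_p(F)\le|F|$. This contradicts (8).

*Step 3: a hierarchy of sinks.* Given $Z_k$, obtain $Z_{k+1}$ by applying Lemma 2 to $G^L$ with supply $\lambda/20$ at each vertex of $Z_k\setminus\{i\}$. Then $|Z_{k+1}|-1\le(|Z_k|-1)/2$, so $Z_J=\{i\}$.

Let $L$ be uniform on $\mathcal S$. This is the only randomness in the proof, and we drop the superscript $L$. Put
$$W_k=\big(Z_k,\,(X_z(s_k))_{z\in Z_k}\big).$$
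By Step 2, $W_0$ determines $L$. The variable $W_J$ is constant. Hence
$$\log|\mathcal S|=H(W_0)\le\sum_{k<J}H(W_k\mid W_{k+1}).\tag{9}$$

*Step 4: the cost of one level.* Fix $k$. Given $L$, let $L'$ be uniform among the members of $\mathcal S$ with the same $W_{k+1}$. Write $X'$ for its records and $\Pr'$ for probability over $L'$. Define
$$\psi_v(\sigma)=-\log{\Pr}'\big(X'_v(\sigma)=X_v(\sigma)\big).$$
There are at most $N^{30r}$ possible sets $Z_k$. Encode $Z_k$ uniformly, and encode each $X_z(s_k)$ by its conditional law given $W_{k+1}$. Gibbs' inequality gives
$$H(W_k\mid W_{k+1})\le30r\log N+\mathbb E\sum_{z\in Z_k\setminus\{i\}}\psi_z(s_k).\tag{10}$$

Give each link $(v,u)$ of $G^L$ the nonnegative length
$$\ell(v,u)=\max_{s\le\sigma\le s_{k+1}}\Big(-\log{\Pr}'\big(\mathbf 1_{L'}(v)=\mathbf 1_L(v)\,\big|\,X_u'(\sigma)=X_u(\sigma)\big)\Big).$$
By (1), we have $\psi_v(\sigma-1)\le\psi_u(\sigma)+\ell(v,u)$ for $s<\sigma\le s_{k+1}$. Moreover, $\psi_v$ is nondecreasing in $\sigma$, and $\psi_z(s_{k+1})=0$ for $z\in Z_{k+1}$. A simple path has fewer than $N=s_{k+1}-s_k$ links. So $\psi_z(s_k)$ is at most the length of any simple path from $z$ to $Z_{k+1}$. Summing over the weighted paths of Step 3 yields
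$$\frac\lambda{20}\sum_{z\in Z_k\setminus\{i\}}\psi_z(s_k)\le\sum_{(v,u)\in G^L}\ell(v,u).\tag{11}$$

Fix a pair $(v,u)$ and condition on $(W_{k+1},X_u(s))$. This determines whether $(v,u)$ is a link of $G^L$ and, if so, its forecast. Suppose that it is a link, and let $q$ be the conditional probability that $v\in L$. The conditional mean of $\mathrm{err}^L_p(v,u)$ is at least $x=\min\{q,1-q\}$. Apply Lemma 4 to the filtration generated by the records $X_u(\sigma)$. It bounds the conditional mean of $\ell(v,u)$ by
$$2H_2(x)\le2x\log(e/x)\le4x\log N+2N^{-2},$$
where the last step is the tangent bound at $x=N^{-2}$.

Summing over pairs, the right side of (11) has mean at most $4r\lambda\log N+2$. By (10),
$$H(W_k\mid W_{k+1})\le110r\log N+40\le150r\log N.$$
Substituting into (9) proves (b). $\square$

### 4.5 Main Results

**Theorem 2 (Learning without signatures).** *Let Assumptions 1 and 2 hold, and let message length and local computation be unrestricted. There is a protocol, which does not use $G$ or $\lambda$, such that $T_{\max}<\infty$ almost surely and, with probability at least $1-\delta$,*
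$$T_{\max}=O\!\left(\frac{\log^3N+\log(1/\delta)}{\lambda}\,\max\Big\{\frac1{\varepsilon^2},\frac{N^4}{\varepsilon}\Big\}\right).$$
*For $\varepsilon\le N^{-4}$, this is $O((\log^3N+\log(1/\delta))/(\lambda\varepsilon^2))$.*

**Proof.** Suppose first that $\lambda$ is known, and run Protocol 1. By Theorem 1(b), the weights (3) have total at most $\sum_{r\ge1}e^{-r}<1$. So Lemma 1 applies to every phase. With probability at least $1-N(J+1)e^{-g}=1-\delta$, its conclusion holds for all legitimate agents and all phases. Assume this event.

Let $h_k=-\log w(\mathcal L)$ after $k$ phases, so that $h_0\le N$. For $k<J$, Lemma 1 and (3) give
$$h_{k+1}\le\Lambda+1+\frac{h_k+g+2}{2}.$$
Hence $h_J\le2\Lambda+g+5$. In the last phase, Lemma 1 then gives $\mathrm{err}_{\bar p}(\mathcal L)<\lambda/2$. By Theorem 1(a), the set $\mathcal L$ is the unique minimizer. The run lasts
$$O\Big(NJ^2+\frac{J\Lambda+g}{\lambda\eta\varepsilon}\Big)$$
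rounds. The first term is absorbed by the second because $\lambda\eta\varepsilon\le N^{-3}$.

If $\lambda$ is unknown, run Protocol 1 repeatedly and always keep the latest output. Run $k\ge1$ uses $\lambda_k=\lceil N/2^k\rceil$ and $\delta_k=\delta/(2k^2)$. Let $k^*\le J$ be the first index with $\lambda_k\le\lambda$. All runs from $k^*$ on succeed with probability at least $1-\sum_k\delta_k\ge1-\delta$. Since $\sum_{k\le k^*}1/\lambda_k\le4/\lambda$, run $k^*$ ends within the stated time. By the Borel–Cantelli lemma, almost surely only finitely many runs fail. $\square$

**Theorem 3 (Learning with signatures).** *Let Assumptions 1 and 2 hold, with any $\varepsilon\in(0,1/2]$. Suppose that signatures are available and that $\lambda$ and $D$ are known. With probability at least $1-\delta$, Protocol 2 achieves*
$$T_{\max}=O\!\left(\frac{\log^3N+\log(1/\delta)}{\lambda\varepsilon^2}+D\log N\right).$$
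*Each message contains $O(N^2)$ numbers and at most $N$ signatures. Local computation is exponential in $N$.*

**Proof.** Initially $\mathcal L\in\mathcal S$. Condition on the past at the start of a phase in which this holds. For $L=\mathcal L$ and a fixed $L'$, the sum in (4) uses only observations made by legitimate agents. It has $\tau|F(\mathcal L,L')|$ independent terms, each with mean at least $\varepsilon$ and range of length $1$. By Hoeffding's inequality and a union bound, $\mathcal L$ is removed with probability at most $|\mathcal S|e^{-2\tau\varepsilon^2R}=e^{-g}$. So with probability at least $1-\delta$, no legitimate agent ever removes $\mathcal L$.

The sum in (4) changes sign when $L$ and $L'$ are exchanged. Any two retained sets therefore have $|F(L,L')|<R$. Let $h_k=\log|\mathcal S|$ after $k$ phases. For $k<J$, Lemma 3 gives
$$h_{k+1}\le\Lambda R/\lambda\le(h_k+g)/2.$$
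Since $h_0\le N$, we get $h_J\le g+1$, and so $R<\lambda$ in the last phase. Distinct candidates have $|F(L,L')|\ge\lambda$, because their graphs are $\lambda$-rooted. Hence only $\mathcal L$ remains. Adding the phase lengths and the $J+2$ floods gives the time bound. $\square$

### 4.6 Lower Bounds

Let $T^*$ be the optimal time in Problem 1. Both bounds below hold even if the agents know $G$ and $\lambda$ and may randomize.

Let $\varepsilon\le1/4$. Observations of legitimate agents will have law $P=\mathrm{Bernoulli}(1/2+\varepsilon)$, and observations of malicious agents will have law $Q=\mathrm{Bernoulli}(1/2-\varepsilon)$. Direct calculation gives
$$\mathrm{KL}(P\|Q)=\mathrm{KL}(Q\|P)\le16\varepsilon^2,\qquad \chi:=\mathbb E_P[P/Q]\le e^{22\varepsilon^2}.$$

**Theorem 4.** *If $\lambda\le N/2$ and $\varepsilon\le1/4$, then $T^*=\Omega(\log(N/\delta)/(\lambda\varepsilon^2))$, with or without signatures.*

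**Proof.** Take the complete graph and a set $A$ of $\lambda$ agents. Let $\mathcal L=A\cup\{q\}$ for an unknown $q\notin A$. Assumption 1 holds. Each malicious agent $q'$ follows the protocol, using observations drawn as though the legitimate set were $A\cup\{q'\}$.

Two values of $q$ then differ only in the observation laws on $2\lambda$ links into $A$. Over $T$ rounds, their divergence is at most $\kappa=32\lambda\varepsilon^2T$. Identifying $q$ with error at most $\delta$ requires $\kappa\ge\log(1/(4\delta))$ by the Bretagnolle–Huber inequality, and $\kappa+\log2\ge(1-\delta)\log(N-\lambda)$ by Fano's inequality [18]. Together these give the claim. $\square$

Without signatures, the adversary can force a sequence of halvings like those of Protocol 1.

**Theorem 5.** *Let $N$ be sufficiently large, $\lambda\le N^{1/3}$, $\varepsilon\le1/4$ and $\lambda\varepsilon^2\le1$. Without signatures,*
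$$T^*=\Omega\!\left(\frac{\min\{\lambda,\log N\}\,\log N}{\lambda\varepsilon^2}\right).$$

**Proof.** Put
$$M=\lfloor\sqrt N\rfloor,\qquad n=\min\{\lambda,\lfloor\tfrac18\log_2N\rfloor\},\qquad \tau=\Big\lfloor\frac{\log M}{352\lambda\varepsilon^2}\Big\rfloor\ge1.$$
Then $\chi^{\lambda\tau}\le M^{1/16}$. Let $d_k=2^{n-k+4}$ for $1\le k\le n+1$, and let $m=d_1$. The attack has $n$ stages of $\tau$ rounds. We show that, at its end, a fixed agent $i$ identifies $\mathcal L$ with probability $o(1)$.

*The network.* There is an agent $(j,a,c)$ for each path $j\le\lambda$, depth $a\le m$ and symbol $c\le M$, all indexed from $1$. There is also a set $B$ of $\lambda+1$ agents. The remaining agents, at least $\lambda+1$ in number, form a set $A\ni i$. The links are as follows.

- Every member of $A$ sends to everyone, and everyone sends to every member of $B$.
- The members of $B$ send to all agents of depth $m$.
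- On each path, all agents of depth $a+1$ send to all agents of depth $a$.
- All agents of depth $1$ send to $i$.

Draw a word $w$ uniformly from $\mathcal W=\{1,\dots,M\}^{\lambda\times m}$, and write $w_j$ for its $j$th row. Let $\mathcal L$ consist of $A$, $B$ and the agents $(j,a,w_{j,a})$.

Every malicious agent is observed by all of $B$. Suppose that a nonempty $Y\subseteq\mathcal L$ has fewer than $\lambda$ links to $\mathcal L\setminus Y$. It cannot split either of the cliques $A$ and $B$. It contains $B$, since everyone sends to $B$. It then contains $i$, since there are $\lambda$ link-disjoint legitimate paths from $B$ to $i$. So it contains $A$, and hence all of $\mathcal L$. Thus Assumption 1 holds.

*The lists.* A *node* is a pair $(j,\pi)$, where $\pi$ is a string of symbols of length $1\le|\pi|\le m$. In stage $k$, each node with $|\pi|\le d_k$ has $\tau$ independent *shallow bits*. Their law is $P$ if $\pi$ is a prefix of $w_j$, and $Q$ otherwise.

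For a word $w'$, let $R_k(w')$ be the product of the ratios $P/Q$ over the shallow bits of stages $1,\dots,k$ at the nodes $(j,\pi)$ with $\pi$ a prefix of $w'_j$. Set $R_0=1$. For $0\le k\le n$, define
$$\nu_k=M^{d_{k+1}/4},\qquad \mu_k(w')=\min_{0\le l\le k}\frac{\nu_lR_l(w')}{|\mathcal W|}\le1.$$
Using independent uniform variables $U_{w'}\in[0,1]$, form the nested lists
$$\mathcal C_k=\{w\}\cup\{w':U_{w'}\le\mu_k(w')\}.$$
Say that $\mathcal C_k$, for $k<n$, has a *collision* if it contains a word $w'\ne w$ such that some row $w'_j$ shares its first $d_{k+1}$ symbols with $w_j$.

*A covering network.* Run the protocol on a larger network. It has one copy of $A$, one copy $B_{w'}$ of $B$ for each word $w'$, and all nodes. Node $(j,\pi)$ plays the agent on path $j$ whose depth is $|\pi|$ and whose symbol is the last symbol of $\pi$. The wiring is as follows.

- Everyone hears $A$.
- Node $(j,\pi c)$ is heard by its parent $(j,\pi)$, or by $i$ if $\pi$ is empty.
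- A node $(j,\pi)$ of depth $m$ hears $B_{w'}$, where $w'$ is the lexicographically first word in $\mathcal C_0$ with $w'_j=\pi$. If there is none, use the first such word in $\mathcal W$.
- The members of $B_{w'}$ hear each other. In the role of agent $(j,a,c)$, they hear node $(j,\,w'_{j,1}\cdots w'_{j,a-1}c)$.

Observations of members of $A$ and of copies of $B$ have law $P$. The members of $B_{w'}$ observe $(j,a,c)$ with law $P$ if $c=w'_{j,a}$, and with law $Q$ otherwise.

In stage $k$, the parent's observations of node $(j,\pi)$ are the shallow bits if $|\pi|\le d_k$. For deeper nodes they are fresh bits. Their law is $P$ if $\pi$ is a prefix of $w'_j$ for some $w'\in\mathcal C_{k-1}$, and $Q$ otherwise. Given the shallow bits and the lists, this run does not depend on $w$.

Identify the legitimate agents with $A$, $B_w$ and the nodes given by prefixes of the rows of $w$. Until a list has a collision, they are wired exactly as in $G$ and their observations have the correct laws. The malicious agents can simulate the rest of the covering network, because $\mathcal C_{k-1}$ depends only on stages before $k$. So there is an attack on $G$ that agrees with the covering run unless a collision occurs.

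*Collisions are rare.* Fix $w$, and let $o_j$ be the length of the common prefix of $w_j$ and $w'_j$. A shallow bit at a shared prefix contributes a factor $\chi$ to $\mathbb E R_k(w')$, and any other bit contributes $1$. Since $n\le\lambda$, we get $\mathbb E R_k(w')\le M^{\sum_jo_j/16}$.

For uniform $w'$, the $o_j$ are independent and $\Pr(o_j=a)\le M^{-a}$. Let $d=d_{k+1}\ge16$. For large $N$, the expected number of words in $\mathcal C_k$ that collide in a given row is at most
$$M^{d/4}\,M^{-15d/16}\,\big(1-M^{-15/16}\big)^{-\lambda}\le2M^{-11}.$$
So a collision occurs with probability at most $2n\lambda M^{-11}$.

*The true word stays hidden.* Let $\mathcal E_w$ be the event that $\nu_kR_k(w)$ is nonincreasing in $k$. We have
$$\mathbb E\big[R_k(w)/R_{k-1}(w)\big]=\chi^{\lambda\tau d_k}\le M^{d_k/16},\qquad \nu_{k-1}/\nu_k=M^{d_k/8}.$$
By Markov's inequality, $\mathcal E_w$ fails with probability at most $n/M$.

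Let $\mathbb Q$ be the law under which all shallow bits have law $Q$ and no word is forced into the lists. Given $w$, the actual law of the shallow bits and lists has density
$$R_n(w)\,\frac{\mathbf 1\{w\in\mathcal C_n\}}{\mu_n(w)}$$
with respect to $\mathbb Q$. On $\mathcal E_w$, this density is at most $|\mathcal W|/\nu_n=|\mathcal W|/M^2$.

Let $\hat w$ be the word, if any, described by the opinions of $i$ at time $n\tau$ in the covering run. Then
$$\Pr(\hat w=w,\ \mathcal E_w)\le\frac1{|\mathcal W|}\sum_{w'\in\mathcal W}\frac{|\mathcal W|}{M^2}\,\mathbb Q(\hat w=w')\le M^{-2}.$$
In the real network, agent $i$ is therefore correct at time $n\tau$ with probability at most $M^{-2}+n/M+2n\lambda M^{-11}=o(1)$. This is an average over $w$, so it also holds for some fixed $w$. Hence $T^*>n\tau$. $\square$

**Corollary 1.** *Let $N$ be sufficiently large, $\varepsilon\le N^{-4}$ and $\log N\le\lambda\le N^{1/3}$. Without signatures, and with unrestricted messages and computation, there are absolute constants $c,C>0$ such that*
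$$c\,\frac{\log^2N+\log(1/\delta)}{\lambda\varepsilon^2}\ \le\ T^*\ \le\ C\,\frac{\log^3N+\log(1/\delta)}{\lambda\varepsilon^2}.$$

**Proof.** Combine Theorems 2, 4 and 5. $\square$

## 5 Conclusion

With sufficiently weak observations or with signed messages, pooling divides the statistical cost of learning trust by the connectivity $\lambda$, up to logarithmic factors. This holds on every directed graph satisfying Assumption 1. It needs no legitimate majority, no expansion and no secrecy of past observations.

Three questions remain open. The bounds of Corollary 1 differ by a factor of up to $\log N$. We do not know whether the full speedup is possible without signatures when $\varepsilon$ is much larger than $N^{-4}$. Finally, both protocols examine exponentially many candidate sets, and it would be useful to know on which graphs polynomial computation suffices.
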